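# Residual-distribution tests in models with an intercept: the null law, and how much smoothing the bootstrap needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cramér–von Mises test that compares the empirical distributions of centered parametric and centered nonparametric residuals in homoscedastic regression. When the linear null model contains an intercept, the known root-$n$ limit vanishes, and existing bootstrap theory does not determine the level. We assume errors with a smooth density and all moments, and a regular linear smoother with small bias and $p$ degrees of freedom, $n^c\le p\le n^{1/3-c}$. The statistic is then asymptotically equivalent to the $L^1$ distance between the two fits, and it is asymptotically normal. With the classical residual bootstrap the level of the test tends to zero. With added Gaussian noise of scale $a_n=O(n^{-1/12})$, the level is asymptotically correct if and only if $a_nn^{1/2}p^{-2/3}\to\infty$. We also obtain the local power of both tests.

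AMS Classification: 62G09, 62G10, 62G08

Keywords and Phrases: bootstrap inconsistency, degenerate limit, goodness-of-fit tests, residual empirical process

Running title: When the residual bootstrap must be smoothed

## 1 Introduction

Since the work of Akritas and Van Keilegom (2001), the empirical distribution of nonparametric residuals has become a standard tool for checking regression models. Van Keilegom, González Manteiga and Sánchez Sellero (2008) test a parametric regression function by comparing it with the distribution of the parametric residuals. Dette, Neumeyer and Van Keilegom (2007) treat variance functions in the same way, and Escanciano, Pardo-Fernández and Van Keilegom (2018) extend the idea to semiparametric hypotheses.

Critical values usually come from resampled residuals to which a little noise is added. Koul and Lahiri (1994) justified this smooth bootstrap for linear models. Neumeyer (2006) did so for nonparametric regression and applied the result to the first two of these tests. Neumeyer and Van Keilegom (2019) then proved that the classical bootstrap, without noise, is also consistent for the residual process. Their simulations suggested that the choice matters little for testing.

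This theory misses the most common case. For the regression test, the limit process is the error density multiplied by one normal variable, whose variance is formula (4.2) of Neumeyer (2006). For homoscedastic errors this variance is the squared $L^2$ distance from the constant function to the tangent space of the null model. It is therefore zero for every model with an intercept, such as a straight line. The statistic and its bootstrap version then both tend to zero, which implies nothing about the level. The goodness-of-fit simulations of Neumeyer and Van Keilegom (2019) use a line through the origin.

Pardo-Fernández and Jiménez-Gamero (2019, Remark 6) point out the analogous degeneracy for tests of homoscedasticity. Tests based on weighted residual processes have nondegenerate root-$n$ limits, but require a choice of weight function [Chown and Müller (2018), Tan, Guo and Zhu (2022), Hu, Li and Xia (2026)]. We know of no limit law or bootstrap theorem for the unweighted Cramér–von Mises statistic in the degenerate case.

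This paper provides both. We consider centered residuals, a linear null model with intercept, smooth error densities with all moments, and a class of linear smoothers. The class contains the Nadaraya–Watson estimator under the bandwidth conditions of Neumeyer (2006). For that estimator, with bandwidth $h$, the results are as follows.

1. The statistic is asymptotically an affine function of the $L^1$ distance between the two fits, and it is asymptotically normal.
2. The classical residual bootstrap is inconsistent. The level tends to zero, and so does the power against alternatives of fixed continuous shape and amplitude $o((nh)^{-1/2})$.
3. The smooth bootstrap with Gaussian noise of scale $a_n=O(n^{-1/12})$ has correct asymptotic level if and only if $na_n^2h^{4/3}\to\infty$. It then detects the same alternatives as soon as their amplitude is of larger order than $n^{-1/2}h^{-1/4}$, the rate of Härdle and Mammen (1993).

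Thus smoothing can be dropped for the residual process, but not for this test. We do not treat Kolmogorov–Smirnov statistics, residuals divided by a variance estimate, or uncentered kernel residuals (see Remark 2.2).

Several ingredients have precedents. The appearance of an $L^1$ norm resembles the $L^p$ form of the Bahadur–Kiefer theorem [Csörgő and Shi (2005)]. Our drift term is of the kind found by Portnoy (1986) and Mammen (1996) in linear models of growing dimension. Central limit theorems for $L^1$ norms of kernel estimators are given by Csörgő and Horváth (1988) and Lee, Song and Whang (2013). Smoothing is known to repair the bootstrap in other nonregular problems [Sen, Banerjee and Woodroofe (2010)]. The main new tool is Lemma 5.1, which evaluates the squared norm of a term that first-order theory discards, and which also applies to discrete error laws.

Section 2 gives the limit law and section 3 the bootstrap results. Section 4 treats power and examples. Auxiliary results are proved in section 5 and the main results in section 6.

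## 2 The residual-based test statistic

Let
$$Y_i=m_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $m=(m_1,\dots,m_n)^T$ contains the values of the regression function at the design points. A random design is handled by conditioning. The hypothesis is $H_0:m=Pm$, where $P$ is the least squares projection onto a linear model.

The nonparametric fit is $WY$ for a deterministic matrix $W$. Following Härdle and Mammen (1993) and Van Keilegom et al. (2008), the parametric fit is smoothed as well, giving $WPY$. This equals $PY$ if $W$ reproduces the null model. With $J=n^{-1}\mathbf 1\mathbf 1^T$, the centered residuals are
$$r=(I-J)(Y-WY),\qquad r^0=(I-J)(Y-WPY).$$
Let $\hat F_n$ and $\hat F_{0n}$ be their empirical distribution functions, and put
$$T_n=n^2\int(\hat F_n-\hat F_{0n})^2\,d\hat F_{0n}.$$
The usual Cramér–von Mises statistic is $T_n/n$. We write $|\cdot|$ for the Euclidean norm and make the following assumptions.

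- **A.1** The errors are independent with common distribution function $F$, mean zero, variance $\sigma^2$ and finite moments of all orders. Their density $f$ is three times continuously differentiable, and $\sup_y(1+y^4)|f^{(k)}(y)|<\infty$ for $k=0,\dots,3$.

- **A.2** $P$ has fixed rank, $P\mathbf 1=\mathbf 1$, and $\max_iP_{ii}=O(1/n)$.

- **A.3** There are $c>0$ and $p=p_n$ with $n^c\le p\le n^{1/3-c}$ such that
$$\max_{i,j}|W_{ij}|=O(p/n),\qquad \max_i\sum_j(|W_{ij}|+|W_{ji}|)=O(1),$$
$$\min_i\sum_jW_{ij}^2\ge cp/n,\qquad \operatorname{tr}\big((WW^T)^2\big)\ge cp .$$

The standard deviation of a fitted value is then of order
$$\delta=(p/n)^{1/2}.$$

- **A.4** We have $\max_i|m_i|=O(1)$ and $|(I-W)Pm|^2=o(\min\{p,np^{-5/2}\})$. The departure $m^\perp=(I-P)m$ satisfies $\max_i|m_i^\perp|=o(\delta)$ and $|(I-W)m^\perp|\le o(1)|m^\perp|$.

The first sentence of A.4 is an undersmoothing condition. The second is void under $H_0$ and otherwise describes local alternatives.

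The difference of the centered fits is
$$\Delta=r^0-r=CY,\qquad C=(I-J)W(I-P).$$
Let $\sigma_i^2=\operatorname{Var}(\Delta_i)$, $\varrho_{ij}=\operatorname{Corr}(\Delta_i,\Delta_j)$ and $\theta=\int f^2$. Define
$$
\begin{aligned}
g_n(y)&=\operatorname{tr}(W)\,yf(y)+\tfrac12\sigma^2\operatorname{tr}(WW^T)f'(y),\\
\mu_n&=\theta\sqrt{2/\pi}\sum_i\sigma_i+\int g_n^2\,dF,\\
s_n^2&=\frac{2\theta^2}{\pi}\sum_{i,j}\sigma_i\sigma_j\Big(\varrho_{ij}\arcsin\varrho_{ij}+\sqrt{1-\varrho_{ij}^2}-1\Big),\\
\kappa_n&=\frac{\theta}{\sqrt{2\pi}}\sum_i\frac{(m_i^\perp)^2}{\sigma_i}.
\end{aligned}
$$

**Theorem 2.1** *Under A.1–4,*
$$T_n=\theta\sum_{i=1}^n|\Delta_i|+\int g_n^2\,dF+o_p(\sqrt n+\kappa_n).$$
*Moreover $\mu_n\asymp\sqrt{np}$, $s_n\asymp\sqrt n$ and*
$$T_n=\mu_n+\kappa_n+s_nN_n+o_p(\sqrt n+\kappa_n),$$
*where $N_n$ converges in distribution to $N(0,1)$. In particular, $(T_n-\mu_n)/s_n$ is asymptotically standard normal under $H_0$.*

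**Remark 2.2** If $\mathbf 1^TW=\mathbf 1^T$, as for every least squares fit containing a constant, both residual vectors already sum to zero and centering changes nothing. Kernel smoothers do not preserve the mean, in particular near the boundary. Without centering, the difference of the two residual means would add a further term to $\hat F_n-\hat F_{0n}$. Our theorems make no claim about that version of the kernel test.

## 3 Smooth and classical residual bootstrap

Draw $\tilde\varepsilon_1^*,\dots,\tilde\varepsilon_n^*$ with replacement from $r_1,\dots,r_n$. Let $Z_1,\dots,Z_n$ be independent standard normal variables, independent of everything else, and set
$$Y_i^*=(PY)_i+\tilde\varepsilon_i^*+a_nZ_i .$$
Let $T_n^*$ be the statistic computed from $Y^*$, and let $c^*_{1-\alpha}$ be its conditional $(1-\alpha)$-quantile given $Y$, for fixed $\alpha\in(0,1)$. The test rejects when $T_n>c^*_{1-\alpha}$.

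- **A.5** The sequence $a_n\ge0$ is deterministic and $a_n=O(n^{-1/12})$.

The classical bootstrap is the case $a_n=0$. Define
$$Q_0(t)=\sum_{j=1}^n\big(e^{-\sigma_j^2t^2/2}-1\big),\qquad 
\tau_n=\frac{\theta}{2\pi n}\int e^{-a_n^2t^2}\frac{Q_0(t)^2}{t^2}\,dt .$$
We shall see that $\sigma_j\asymp\delta$ uniformly in $j$. Hence $|Q_0(t)|\asymp n\min\{1,\delta^2t^2\}$, and
$$\tau_n\asymp\sqrt{np}\,\min\{1,\delta/a_n\}^3 .\tag{3.1}$$

**Theorem 3.1** *Under A.1–5,*
$$T_n^*=\mu_n+\tau_n+s_nN_n^*+o_p(\sqrt n+\tau_n),$$
*where the conditional law of $N_n^*$ given $Y$ converges weakly to $N(0,1)$ in probability. The remainder refers to the joint law of the sample and the bootstrap variables.*

The bootstrap distribution is thus displaced by $\tau_n$. Informally, $T_n$ measures the roughness of an empirical distribution function at scale $\delta$. A bootstrap sample has its own roughness, and it also inherits that of $\hat F_n$ unless the noise removes it.

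Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Corollary 3.2** *Under A.1–5 and $H_0$,*
$$P(T_n>c^*_{1-\alpha})=1-\Phi(z_{1-\alpha}+\tau_n/s_n)+o(1).$$
*The level tends to $\alpha$ if and only if $a_nn^{1/2}p^{-2/3}\to\infty$. It tends to zero if and only if $a_nn^{1/2}p^{-2/3}\to0$. In particular, it tends to zero for the classical residual bootstrap.*

**Remark 3.3** The threshold $p^{2/3}n^{-1/2}$ is at most $n^{-5/18}$. The customary choice $a_n\asymp n^{-1/4}$ is therefore valid for all $p$ allowed in A.3.

If $a_n/\delta\to\infty$, then $\tau_n\sim\theta(\sum_j\sigma_j^2)^2/(16\sqrt\pi\,na_n^3)$. If $a_n=0$ and $\max_j\sigma_j/\min_j\sigma_j\to1$, then $\tau_n\sim(1-2^{-1/2})\mu_n$. In the latter case $T_n^*/T_n\to2-2^{-1/2}\approx1.29$ in probability, for every $F$ satisfying A.1.

## 4 Application to testing problems

### 4.1 Local power

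**Corollary 4.1** *Assume A.1–5.*

**(i)** *If $a_nn^{1/2}p^{-2/3}\to\infty$, then $P(T_n>c^*_{1-\alpha})=\Phi(\kappa_n/s_n-z_{1-\alpha})+o(1)$, where $\kappa_n/s_n\asymp|m^\perp|^2/\sqrt p$.*

**(ii)** *If $a_n=O(\delta)$, in particular if $a_n=0$, then $P(T_n>c^*_{1-\alpha})\to0$.*

So along every sequence of alternatives in A.4 with $|m^\perp|^2/\sqrt p\to\infty$, the properly smoothed test has power tending to one and the classical test has power tending to zero.

### 4.2 The Nadaraya–Watson estimator

Let the design points $X_i$ be i.i.d. on $[0,1]$ with a positive Lipschitz density, independent of the errors. Let the null model be spanned by fixed, linearly independent $C^2$ functions, one of them constant. Use a symmetric Lipschitz kernel density with support $[-1,1]$ that is positive at zero. As in Neumeyer (2006), assume $nh^4\to0$ and $nh^{3+\eta}\to\infty$ for some $\eta>0$.

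By Bernstein's inequality the following holds almost surely for large $n$. The weights are $O(1/(nh))$, vanish for $|X_i-X_j|>h$, and are of exact order $1/(nh)$ when $|X_i-X_j|$ is at most a small multiple of $h$. Each of these neighbourhoods contains of the order of $nh$ points. This gives A.3 with $p=1/h$, and A.2 follows from the law of large numbers.

The bias for a $C^2$ function is $O(h)$ within distance $h$ of the boundary and $O(h^2+(h\log n/n)^{1/2})$ elsewhere. Its squared norm is therefore $O(nh^3)=o(\min\{p,np^{-5/2}\})$. So A.4 holds for a null function plus $t_ng$, where $g$ is a fixed continuous function outside the model and $t_n=o((nh)^{-1/2})$. Since $|m^\perp|^2\asymp nt_n^2$, the three statements of the introduction follow.

The bandwidth conditions of the first-order theory do not suffice here. With Gaussian noise, $h=n^{-0.32}$ and $a_n=n^{-0.3}$ satisfy conditions A.4, A.8 and A.11 of Neumeyer (2006). By Corollary 3.2, the level nevertheless tends to zero.

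### 4.3 Nested least squares fits

Let the design be i.i.d. on $[0,1]^d$ with density bounded away from zero and infinity, and let the null model consist of the polynomials of a given degree. Let $W$ be the least squares fit by piecewise polynomials of a fixed degree, at least as large, on $p$ congruent cubes, where $n^c\le p\le n^{1/3-c}$.

Almost surely, the rescaled Gram matrices of the cubes are eventually uniformly well conditioned. Then $W$ is a block diagonal projection with entries $O(p/n)$, diagonal of order $p/n$ and rank of order $p$, which gives A.3. Also $WP=P$, so there is no bias under $H_0$, and centering has no effect. Here $T_n$ is the plain Cramér–von Mises distance between the ordinary residuals of two nested linear models.

## 5 Auxiliary results

### 5.1 Notation

We write $x_n\lesssim y_n$ for $x_n=O(y_n)$. For deterministic or random $X_n$ we write $X_n\preceq y_n$ if
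$$(E|X_n|^k)^{1/k}=O(n^\eta y_n)\quad\text{for all }k\ge1,\ \eta>0,$$
uniformly in any indices. Such bounds are preserved by conditional expectations, sums, finite products and maxima of polynomially many terms. They imply that $P(|X_n|>n^\eta y_n)$ decays faster than every power of $n$. All variables below have moments of polynomial growth, so these exceptional events may be discarded in expectations.

Accordingly, $I\{|X|\preceq y\}$ stands for $I\{|X|\le n^\eta y\}$ with $\eta$ arbitrarily small, and $\tilde O_p(y_n)$ means $O_p(n^\eta y_n)$ for every $\eta>0$. The norm of $L^2(dy)$ is $\|\cdot\|$, and a subscript $w$ refers to $L^2(w(y)dy)$. We often use
$$n\delta^2=p,\qquad n\delta=\sqrt{np},\qquad n\delta^3=p\delta=(p^3/n)^{1/2}\le n^{-c}.\tag{5.1}$$

Write $r=(I-A)Y$ and $r^0=(I-B)Y$, where $A=J+(I-J)W$ and $B=J+(I-J)WP$. Then $C=A-B$ and $\mathbf 1^TA=\mathbf 1^TB=\mathbf 1^T$. By A.2 and A.3, the entries of $B$, $A-W$ and $C-W$ are $O(1/n)$. In particular $\sigma_i\asymp\delta$.

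The entries of $A$, $B$ and $C$ are $O(\omega_{ij})$, where $\omega_{ij}=|W_{ij}|+|W_{ji}|+1/n$ satisfies
$$1/n\le\omega_{ij}\lesssim\delta^2,\qquad\sum_j\omega_{ij}\lesssim1,\qquad\sum_j\omega_{ij}^2\lesssim\delta^2.\tag{5.2}$$
All these matrices have bounded operator norm.

To cover the bootstrap, we allow the errors in (2.1) to have a law $G=G_n$. Call $G$ *regular* if it has mean zero, $\int|y|^kdG\preceq1$ for every $k$, and
$$G([y,y+t])\preceq t+1/n\quad\text{uniformly in }y\in\mathbb R,\ t\ge0 .$$
The law $F$ is regular.

Put $b=(I-A)m$, $b^0=(I-B)m$ and
$$u_j=\sum_{k\ne j}A_{jk}\varepsilon_k-b_j,\qquad v_j=\sum_{k\ne j}B_{jk}\varepsilon_k-b_j^0 ,$$
so that $r_j=(1-A_{jj})\varepsilon_j-u_j$ and $r_j^0=(1-B_{jj})\varepsilon_j-v_j$. Assumption A.4 gives
$$|b|^2+|b^0|^2=o(p),\qquad\max_i|(Cm)_i|=o(\delta).\tag{5.3}$$
For regular $G$, (5.3) and Rosenthal's inequality yield
$$|\Delta_j|+|u_j-v_j|\preceq\delta,\qquad|r-\varepsilon|^2+|u|^2+|v|^2\preceq p.\tag{5.4}$$

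Let $E_i$ denote integration over $\varepsilon_i$, and let $\nabla_i=\mathrm{id}-E_i$. These are commuting orthogonal projections. Hence $E[\nabla_i\xi_i\,\overline{\nabla_k\xi_k}]=E[\nabla_k\xi_i\,\overline{\nabla_i\xi_k}]$ for square integrable $\xi_i$, and so
$$E\Big|\sum_i\nabla_i\xi_i\Big|^2\le\sum_iE|\xi_i|^2+\sum_{i\ne k}E|\nabla_k\xi_i|^2 .\tag{5.5}$$
This is the product-space form of the standard bound for a Skorohod integral.

### 5.2 The local residual process

**Lemma 5.1** *Let $G$ be regular and $\delta^2\le\beta\le1$. Let $x_i$ and $x_i^0$ be affine functions of $\varepsilon$ in which $\varepsilon_k$ has coefficient $I\{i=k\}+O(\omega_{ik})$, and suppose $|x_i-x_i^0|\preceq\beta$. Put*
$$d_i(y)=I\{x_i\le y\}-I\{x_i^0\le y\},\qquad M=\sum_i\nabla_id_i .$$

**(i)** *For $w=1$ and for $w=f$,*
$$E\Big|\,\|M\|_w^2-\sum_i|x_i-x_i^0|\,w(x_i)\Big|\preceq n\beta^{1/2}(\beta+\delta).$$

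**(ii)** *For deterministic $g\in L^2$, we have $E\langle M,g\rangle^2\preceq(n\beta^2+p)\|g\|^2$.*

**Proof.** (i) Let $H_{ij}=\langle\nabla_id_i,\nabla_jd_j\rangle_w$. If $d_i(y)\ne0$, then $|x_i-y|\le|x_i-x_i^0|$. Regularity therefore gives $\sup_y|E_id_i(y)|\preceq\beta$. Since $w$ is bounded and Lipschitz,
$$\big|H_{ii}-|x_i-x_i^0|w(x_i)\big|\preceq\beta^2 .$$
It remains to bound the off-diagonal sum, which we write as
$$\sum_{i\ne j}H_{ij}=\sum_{i\ne j}\nabla_i\nabla_jH_{ij}+2\sum_i\nabla_i\zeta_i+\sum_{i\ne j}E_iE_jH_{ij},\qquad\zeta_i=\sum_{j\ne i}E_jH_{ij}.\tag{5.6}$$

*Elementary bounds.* Realize each $E_k$ by substituting a fresh independent copy of $\varepsilon_k$ and integrating over it. Then $H_{ij}$ is an average of a signed sum of four terms $K=\langle d,\tilde d\rangle_w$. Here $d$ is $d_i$, with $\varepsilon_i$ either kept or replaced by its copy. We call the variable in that position the *own variable* of $d$. The function $\tilde d$ arises from $d_j$ in the same way.

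Both $d$ and $\tilde d$ are signed indicators of intervals. If $\Psi'=w$, then $K$ is a signed sum of the four values $\Psi(\max\{x,\tilde x\})$, where $x$ is an endpoint of $d$ and $\tilde x$ an endpoint of $\tilde d$. The following bounds hold, with indicators summed over these four pairs.

- (a) $|K|\preceq\beta\,I\{|x-\tilde x|\preceq\beta\}$.
- (b) Moving the endpoints by at most $s\preceq\beta$ changes $K$ by $O(s)\,I\{|x-\tilde x|\preceq\beta\}$.
- (c) A mixed second difference of $K$, for two translations of the endpoints of sizes at most $s$ and $s'$, is
$$O(ss')+O(\min\{s,s'\})\,I\{|x-\tilde x|\le2(s+s')\}.$$

Bounds (a) and (b) hold because $K=0$ for disjoint intervals. In (c), if the indicator vanishes, the same argument attains the maximum at all four points, and we use that $w$ is Lipschitz. Otherwise we use that $\Psi$ is Lipschitz.

Each own variable has coefficient $\pm1+O(\delta^2)$ in $x-\tilde x$. By regularity, integration over that variable turns $I\{|x-\tilde x|\preceq t\}$ into a term $\preceq t$, for any $t\ge1/n$. In particular it turns (c) into a term $\preceq ss'$ when $s,s'\ge1/n$.

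*The last two sums in (5.6).* By the projection property,
$$E_jH_{ij}=E_j\langle\nabla_j\nabla_id_i,d_j\rangle_w,\qquad E_iE_jH_{ij}=E_iE_j\langle\nabla_jd_i,\nabla_id_j\rangle_w .$$
For $k\ne i$, replacing $\varepsilon_k$ moves the endpoints of $d_i$ by $\preceq\omega_{ik}$. So (b), (c) and integration over $\varepsilon_j$ give, for distinct $i,j,k$,
$$|E_jH_{ij}|\preceq\omega_{ij}\beta,\qquad|\nabla_kE_jH_{ij}|\preceq\omega_{ij}(\omega_{ik}+\omega_{jk}),\qquad|E_iE_jH_{ij}|\preceq\omega_{ij}^2 .$$
By (5.2), the last sum in (5.6) is $\preceq p$. Also $|\zeta_i|\preceq\beta$ and $|\nabla_k\zeta_i|\preceq\omega_{ik}+\sum_j\omega_{ij}\omega_{jk}$. Thus (5.5) gives $E(\sum_i\nabla_i\zeta_i)^2\preceq n\beta^2+p$.

*The first sum in (5.6).* Its second moment is the sum of the terms $E[\nabla_i\nabla_jH_{ij}\cdot\nabla_k\nabla_lH_{kl}]$. We sort them by the number of distinct indices.

With two distinct indices, (a) gives $EH_{ij}^2\preceq\beta^3$. These terms total $\preceq n^2\beta^3$.

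With three, say for the pairs $(i,j)$ and $(i,k)$, the term is at most $E(\nabla_kH_{ij})^2+E(\nabla_jH_{ik})^2$ in absolute value. By (b), $E(\nabla_kH_{ij})^2\preceq\beta(\omega_{ik}+\omega_{jk})^2$. These terms total $\preceq n^2\beta\delta^2$.

With four, the term equals $E[\nabla_k\nabla_lH_{ij}\cdot\nabla_i\nabla_jH_{kl}]$. Apply (c) to the first factor with sizes $\preceq\omega_{ik}+\omega_{jk}$ and $\preceq\omega_{il}+\omega_{jl}$, and to the second with both sizes $\preceq\delta^2$. In the indicator from the first factor, set the own variable with index $k$ to zero. In the indicator from the second, do the same for index $i$. This does not change the order of either threshold. The two indicators can now be integrated separately, over the own variables with indices $i$ and $k$ respectively. The term is therefore
$$\preceq(\omega_{ik}+\omega_{jk})(\omega_{il}+\omega_{jl})\,\delta^4,$$
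and these terms total $\preceq n^2\delta^4=p^2$.

Since $p\le n\beta^{1/2}\delta$, assertion (i) follows.

(ii) By the Cauchy–Schwarz inequality,
$$E\langle d_i,g\rangle^2\preceq\beta\int P(|x_i-y|\preceq\beta)\,g(y)^2dy\preceq\beta^2\|g\|^2 .$$
In the same way $E\langle\nabla_kd_i,g\rangle^2\preceq\omega_{ik}^2\|g\|^2$ for $k\ne i$. Now apply (5.5). □

**Lemma 5.2** *Let $G$ be regular and assume (5.3). Let $L_n$ be the largest number of the $2n$ residuals $r_i,r_i^0$ in a closed interval of length $1/n$. Then $L_n\preceq1$.*

**Proof.** Fix an interval of length $1/n$ and $k$ distinct indices, and condition on the remaining errors. The corresponding $k\times k$ submatrix of $I-A$ is $I+O(\delta^2)$. If all $k$ residuals $r_i$ lie in the interval, the $k$ errors therefore lie in a fixed cube of side $2/n$. This has probability $\preceq n^{-k}$. So every factorial moment of the count is $\preceq1$, and the same holds for $r^0$. Polynomially many intervals cover $[-n,n]$, which contains all residuals outside an exceptional event. □

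### 5.3 The distribution of the original residuals

In this subsection $G=F$. Let $\psi_n$ and $\psi$ be the characteristic functions of $\hat F_n$ and $F$. Put $\rho=\hat F_n-F$, and define the signed measure
$$\nu=\sum_j\big\{N(0,a_n^2+\sigma_j^2)-N(0,a_n^2)\big\}.$$

**Lemma 5.3** *Under A.1–5,* **(i)** $\sup_tE|\psi_n(t)-\psi(t)|^2\lesssim1/n$, *and* **(ii)** $\|\rho*\nu\|_f^2=\tau_n+o_p(\tau_n)$.

**Proof.** We first note that $\sum_ju_j=\sum_k(1-A_{kk})\varepsilon_k$, because $\mathbf 1^TA=\mathbf 1^T$ and $\mathbf 1^Tb=0$.

(i) By A.1, $|\psi(t)|\lesssim(1+|t|)^{-3}$ and $t\psi'(t)$ is bounded. Let $|t|>1/\delta$. Integration over $\varepsilon_j$ gives $|Ee^{\mathrm it(r_j-r_k)}|\lesssim\delta^3\le1/n$ for $j\ne k$. Hence $E|\psi_n(t)|^2+|\psi(t)|^2\lesssim1/n$.

For $|t|\le1/\delta$, write
$$n\psi_n(t)=\sum_j\nabla_je^{\mathrm itr_j}+\sum_j\psi((1-A_{jj})t)\,e^{-\mathrm itu_j}.$$
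By (5.5), the first sum has second moment $O(n+t^2p)=O(n)$. The second differs from $n\psi(t)$ by at most a constant times
$$p+|\psi(t)|\Big(|t|\,\Big|\sum_ju_j\Big|+t^2|u|^2\Big),$$
which has second moment $O(n+p^2)=O(n)$.

(ii) Put $\beta=\max\{a_n,\delta\}$ and let $|s|,|s'|\le\beta\log n$. Apply Lemma 5.1 to $x_i=r_i+s$ and $x_i^0=r_i+s'$. The conditional density $f_j$ of $r_j$ given the other errors is that of $(1-A_{jj})\varepsilon_j-u_j$. Taylor's formula in $L^2$ and (5.4) give
$$\Big\|\sum_j(f_j-f)\Big\|\lesssim p+\Big|\sum_ju_j\Big|+|u|^2\preceq\sqrt n .$$
Hence $n\{\rho(\cdot-s)-\rho(\cdot-s')\}$ differs from the process $M$ of the lemma by a function of norm $\preceq\beta\sqrt n$. Moreover $|\sum_if(r_i+s)-n\theta|\preceq n\beta$. It follows that
$$E\Big|\,\|\rho(\cdot-s)-\rho(\cdot-s')\|_f^2-\frac\theta n|s-s'|\Big|\preceq\frac{\beta^{3/2}}n.\tag{5.7}$$
Since $\nu(\mathbb R)=0$,
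$$\|\rho*\nu\|_f^2=-\frac12\iint\|\rho(\cdot-s)-\rho(\cdot-s')\|_f^2\,\nu(ds)\nu(ds').$$
For the same reason, and by Plancherel's identity,
$$-\frac\theta{2n}\iint|s-s'|\,\nu(ds)\nu(ds')=\frac\theta n\int\nu((-\infty,y])^2dy=\tau_n .$$
The total variation of $\nu$ is $O(n\delta^2/\beta^2)$. Its part outside $[-\beta\log n,\beta\log n]$ contributes less than any power of $n$ to both double integrals. By (5.7) and (3.1),
$$E\big|\,\|\rho*\nu\|_f^2-\tau_n\big|\preceq n\delta^4\beta^{-5/2}\asymp\tau_n\beta^{1/2}.$$
As $\beta=O(n^{-1/12})$, this proves (ii). □

### 5.4 The $L^1$ distance between the fits

**Lemma 5.4** *Assume A.2–3. Let $G$ be regular with variance $\sigma_G^2=\sigma^2+o(p^{-1/2})$, and let $\gamma$ be a deterministic vector with $\max_i|\gamma_i|=o(\delta)$. Then $s_n\asymp\sqrt n$ and*
$$\theta\sum_i|\gamma_i+(C\varepsilon)_i|=\theta\sqrt{2/\pi}\sum_i\sigma_i+(1+o(1))\frac\theta{\sqrt{2\pi}}\sum_i\frac{\gamma_i^2}{\sigma_i}+s_nN_n,$$
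*where $N_n$ converges in distribution to $N(0,1)$.*

**Proof.** *Reduction to normal errors.* Let $\lambda=\delta^{5/4}$. Choose a smooth $\chi$ with $\chi(x)=|x|$ for $|x|\ge\lambda$, with $|\chi(x)-|x||\le\lambda$, and with $|\chi^{(j)}|\lesssim\lambda^{1-j}$ for $j=1,2,3$. By the Berry–Esseen theorem and (5.2),
$$P(|\gamma_i+(C\varepsilon)_i|\le\lambda)\preceq\lambda/\delta+\delta .$$
Replacing $|\cdot|$ by $\chi$ thus changes the sum by $\tilde O_p(n\delta^{3/2})=o_p(\sqrt n)$. This also holds for normal errors.

For $j\le3$, the $j$-th derivative of $n^{-1/2}\sum_i\chi(\gamma_i+(C\varepsilon)_i)$ with respect to $\varepsilon_k$ is $O(n^{-1/2}\delta^{3(j-1)/4})$. Replace the errors one at a time by $N(0,\sigma_G^2)$ variables [Lindeberg's method; see Chatterjee (2006)]. For a test function with three bounded derivatives, the total change in expectation is
$$\preceq n\big(n^{-3/2}+n^{-1}\delta^{3/4}+n^{-1/2}\delta^{3/2}\big),$$
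which tends to zero by (5.1). Changing $\sigma_G$ to $\sigma$ costs $o(p^{-1/2})O_p(n\delta)=o_p(\sqrt n)$. So we may take $G=N(0,\sigma^2)$.

*Removal of $\gamma$.* By the Gaussian Poincaré inequality and the bounded norm of $C$,
$$\operatorname{Var}\sum_i\big(|\gamma_i+(C\varepsilon)_i|-|(C\varepsilon)_i|\big)\lesssim\sum_iP(|(C\varepsilon)_i|\le|\gamma_i|)=o(n).$$
The $i$-th summand has mean $(1+o(1))\gamma_i^2/(\sqrt{2\pi}\sigma_i)$, uniformly in $i$. It remains to treat $\gamma=0$.

*The variance.* The formula for the covariance of the absolute values of two normal variables shows that $s_n^2=\operatorname{Var}(\theta\sum_i|(C\varepsilon)_i|)$. The bracket in the definition of $s_n^2$ is of exact order $\varrho_{ij}^2$. Hence $s_n^2\asymp\delta^{-2}\operatorname{tr}((CC^T)^2)$. The Schatten 4-norms of $C$ and $W$ differ by $O(1)$, so this trace is of exact order $p$ by A.3. Thus $s_n^2\asymp n$.

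*Normality.* We use Theorem 6.3.1 of Nourdin and Peccati (2012). It states that centered variables with Wiener chaos expansions $\sum_kI_k(h_{n,k})$ converge in law to $N(0,\sum_kV_k)$ under three conditions:

- $k!\|h_{n,k}\|^2\to V_k$ for each $k$, with $\sum_kV_k<\infty$;
- $\sup_n\sum_{k>K}k!\|h_{n,k}\|^2\to0$ as $K\to\infty$;
- $\|h_{n,k}\otimes_lh_{n,k}\|\to0$ for $1\le l<k$.

Expand $|x|$ in Hermite polynomials $\mathrm{He}_k$; only even $k$ occur. Up to its fixed Hermite coefficient, the $k$-th component of $n^{-1/2}\sum_i|(C\varepsilon)_i|$ is $n^{-1/2}\sum_i\sigma_i\mathrm{He}_k((C\varepsilon)_i/\sigma_i)$. For $k\ge2$ its variance is
$$\frac{k!}n\sum_{i,j}\sigma_i\sigma_j\varrho_{ij}^k\lesssim k!,$$
uniformly in $k$ and $n$. This gives the second condition, and the first along subsequences.

Let $D=\operatorname{diag}(\sigma_i)$ and $R_l=(\varrho_{ij}^l)_{i,j}$. By Schur's inequality for Hadamard products, the correlation matrices $R_l$ have operator norm at most that of $R_1$, which is $O(\delta^{-2})$. The squared norm of the $l$-th contraction is therefore
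$$n^{-2}\operatorname{tr}\big((DR_lDR_{k-l})^2\big)\lesssim n^{-2}\cdot\delta^{-2}\cdot n=1/p\to0 .$$
Every subsequence thus has a further subsequence along which the standardized sum converges to $N(0,1)$. □

## 6 Proofs of the main results

**Proof of Theorems 2.1 and 3.1.** We treat the original sample and the bootstrap sample together. A subscript $a$ denotes convolution with $N(0,a^2)$. In both settings the error law is $G=F_a+\rho_a$.

- For the original sample, $a=0$, $\rho=0$, and we set $\tau=0$.
- For the bootstrap sample, $a=a_n$, $\rho=\hat F_n-F$ and $\tau=\tau_n$. The mean vector is $PY$, so $b=b^0$ and $Cm=0$.

In the second setting we drop the stars. The symbols $\rho$ and $\psi_n$ always refer to the original residuals, and expectations over bootstrap errors are conditional on $Y$.

We first check that section 5 applies to the bootstrap. For the original residuals, $L_n\preceq1$ by Lemma 5.2, and $\max_i|r_i|\preceq1$. Convolution preserves bounds on interval probabilities. Since $|r-\varepsilon|^2=O_p(p)$, both $\sigma_G^2-\sigma^2$ and $\int f\,dG-\theta$ are $O_p(\delta+a^2)=o_p(p^{-1/2})$. Also $|(I-A)PY|^2=o_p(p)$, because $|P\varepsilon|=O_p(1)$.

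There are therefore events of probability tending to one on which, with deterministic bounds, $G$ is regular, (5.3) holds, and
$$|\sigma_G^2-\sigma^2|+\Big|\int f\,dG-\theta\Big|=o(p^{-1/2}).\tag{6.1}$$
We work on these events.

Let $d_i(y)=I\{r_i\le y\}-I\{r_i^0\le y\}$ and $S=\sum_id_i$. The statistic is $\int S^2d\hat F_{0n}$. We have
$$S=M+\mathcal RF_a+\mathcal R\rho_a,\qquad M=\sum_i\nabla_id_i,$$
where
$$(\mathcal RH)(y)=\sum_j\Big\{H\Big(\frac{y+u_j}{1-A_{jj}}\Big)-H\Big(\frac{y+v_j}{1-B_{jj}}\Big)\Big\}.$$
Put $\Lambda=\sqrt n+\tau$. *Case I* means the original sample or the bootstrap with $a\ge\delta$. *Case II* means the bootstrap with $a<\delta$, in which case $\Lambda\asymp n\delta$.

**Step 1: the term $M$.** Lemma 5.1 with $\beta=\delta$ gives $\|M\|^2=\tilde O_p(n\delta)$ and
$$\|M\|_f^2=\sum_i|\Delta_i|f(r_i)+\tilde O_p(n\delta^{3/2}).$$
By (5.4), replacing $f(r_i)$ by $f(\varepsilon_i)$ costs $\tilde O_p(p)$. By (5.5), $\sum_i\nabla_i(|\Delta_i|f(\varepsilon_i))=\tilde O_p(\sqrt p)$. Finally, $E_i(|\Delta_i|f(\varepsilon_i))$ differs from $|\Delta_i|\int f\,dG$ by a term $\preceq\delta^2$. Since $\sum_i|\Delta_i|=O_p(n\delta)$, relations (5.1) and (6.1) give
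$$\|M\|_f^2=\theta\sum_i|\Delta_i|+o_p(\sqrt n).\tag{6.2}$$

**Step 2: the term $\mathcal RF_a$.** By A.1, the following expansions hold in $L^2(dy)$, uniformly in bounded $a$, real $u,v$ and $|s|\le1/2$:
$$
\begin{aligned}
F_a\Big(\frac{y+u}{1-s}\Big)&=F_a(y+u)+s\,yf_a(y)+O(s^2+|su|),\\
F_a(y+u)-F_a(y+v)&=(u-v)f_a(y)+\tfrac12(u^2-v^2)f_a'(y)+O\big(|u-v|(u^2+v^2)\big).
\end{aligned}
$$
By (5.4), the remainders sum over $j$ to a term $\preceq p\delta\le1$.

Because $\mathbf 1^TC=0$, the first-order term is
$$\sum_j(u_j-v_j)=-\sum_kC_{kk}\varepsilon_k\preceq\sqrt n\,\delta^2\le1 .$$
Further, $\operatorname{tr}C=\operatorname{tr}W+O(1)$. The quadratic form $|u|^2-|v|^2$ has mean $\sigma_G^2\operatorname{tr}(WW^T)+|b|^2-|b^0|^2+O(1)$. Its variance is $\preceq p$, since the matrices involved have bounded operator norm and squared Frobenius norm $O(p)$, and since (5.3) holds. Therefore
$$\|\mathcal RF_a-\bar g\|^2=\tilde O_p(p),\tag{6.3}$$
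where
$$\bar g(y)=\operatorname{tr}(W)\,yf_a(y)+\tfrac12\big\{\sigma_G^2\operatorname{tr}(WW^T)+|b|^2-|b^0|^2\big\}f_a'(y).$$
Note that $\|\bar g\|+\|\bar g'\|\lesssim p$ and $p^2\le n\delta$.

**Step 3: the term $\mathcal R\rho_a$.** This term occurs only for the bootstrap. Define
$$R=\sum_j\{\rho_a(\cdot+u_j)-\rho_a(\cdot+v_j)\},\qquad\bar R=E[R\mid Y],\qquad Q(t)=\sum_j(e^{-\mathrm itu_j}-e^{-\mathrm itv_j}).$$
For the original sample set $\bar R=0$. The Fourier transform of $R$ is
$$\mathrm i\,t^{-1}(\psi_n(t)-\psi(t))\,e^{-a^2t^2/2}Q(t).$$
Those of $\bar R$ and $\rho*\nu$ are obtained by replacing $Q$ with $EQ$ and $Q_0$, respectively. The bounds on $Q$ below are deterministic, so they can be combined with Plancherel's identity and Lemma 5.3 (i).

*The dilations.* Let $|s|\lesssim\delta^2$. Regularity of $G$ and $F_a$ gives $\|\rho_a(\cdot/(1-s))-\rho_a\|\preceq\delta^2$, since the moment bounds make the range $|y|>n^\eta$ negligible. Hence $\|\mathcal R\rho_a-R\|\preceq p$.

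If $a\ge\delta$, we use instead the bound $O(\delta^2)\|y\rho_a'(y)\|$. Here $\|\rho_a'\|^2=O_p(1/(na))$. The range $|y|>n^\eta$ is again negligible, because $|\rho_a'|\lesssim1/a\le n$. Thus in case I,
$$\|\mathcal R\rho_a-R\|=\tilde O_p\big(p(na)^{-1/2}\big)=\tilde O_p(1).$$

*The fluctuation of $R$.* Changing $\varepsilon_k$ by $z$ changes $Q(t)$ by $O(|tz|)$. Since $\sum_{j\ne k}C_{jk}=-C_{kk}$, the change is also at most a constant times
$$|tz|\delta^2+t^2|z|\sum_j\omega_{jk}(|u_j|+|v_j|+\delta^2|z|).$$
The Efron–Stein inequality, (5.2) and (5.4) yield
$$\operatorname{Var}Q(t)\preceq\min\{n^2,\ nt^2,\ p\delta^2t^2+pt^4\}.$$
The first two bounds give $\|R-\bar R\|^2=\tilde O_p(\sqrt n)$. For $a\ge\delta$, the third gives $\|R-\bar R\|^2=\tilde O_p(\delta^2/a^3)=\tilde O_p(\tau/p)$.

Together with (6.3), this shows that $V=S-M-\bar g-\bar R$ satisfies
$$\|V\|^2=\begin{cases}\tilde O_p(p+\tau/p)&\text{in case I},\\ \tilde O_p(p^2+\sqrt n)&\text{in case II}.\end{cases}\tag{6.4}$$

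*The mean of $R$.* Write $EQ(t)=\sum_je^{\mathrm itb_j}(\chi_j-\chi_j^0)$, where $\chi_j=Ee^{-\mathrm it(u_j+b_j)}$ and $\chi_j^0=Ee^{-\mathrm it(v_j+b_j)}$. With $x=\delta|t|$ we have
$$|\chi_j-1|\lesssim x^2,\qquad|\chi_j^0-1|\lesssim x^2/p,\qquad\sum_j|e^{\mathrm itb_j}-1|\le|t|\sqrt n\,|b|=o(1)\,nx .$$
Also $\operatorname{Var}u_j=\sigma_j^2(1+o(1))$ and $\sum_k|A_{jk}|^3\lesssim\delta^4$. Comparing each factor of $\chi_j$ with a normal characteristic function gives
$$|\chi_j-e^{-\sigma_j^2t^2/2}|\le o(1)(x^2+x^3).$$
So for some deterministic $\eta_n\to0$,
$$|EQ(t)|\lesssim n\min\{1,x^2\},\qquad|EQ(t)-Q_0(t)|\lesssim n\min\{1,\eta_n(x^2+x^3)\}.$$
The first bound gives $\|\bar R\|^2=O_p(\tau)$. The second gives
$$\|\bar R-\rho*\nu\|^2=O_p(n\delta)\int_0^\infty e^{-(a/\delta)^2x^2}\,\frac{\min\{1,\eta_n(x^2+x^3)\}^2}{x^2}\,dx=o_p(\tau).$$
Indeed, the integral is $O(\eta_n^2(\delta/a)^3)$ for $a\ge\delta$, and it is $o(1)$ for $a<\delta$ by dominated convergence. By Lemma 5.3 (ii),
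$$\|\bar R\|_f^2=\tau+o_p(\tau).\tag{6.5}$$

The function $\bar gf$ is a combination of $yf_af$ and $f_a'f$ with coefficients $O(p)$. These two functions are bounded in the Sobolev space $H^1$, so their Fourier transforms are bounded in $L^1$. As $|EQ(t)|\lesssim n\delta|t|$, we get
$$\langle\bar g,\bar R\rangle_f=O_p(p\cdot n\delta\cdot n^{-1/2})=O_p(p^{3/2})=o_p(\sqrt n).\tag{6.6}$$

**Step 4: the norm of $S$.** The squared norms of $M$, $\bar g$, $\bar R$ and $V$ are all $\tilde O_p(n\delta)$, and hence so is $\|S\|^2$. By (6.4) and (5.1), in both cases
$$n\delta\,\|V\|^2=\tilde O_p\big((p\delta+p^{-1/2})\Lambda^2\big).$$
Every term of $\|S\|_f^2$ that involves $V$ is therefore $o_p(\Lambda)$. By Lemma 5.1 (ii),
$$\langle M,\bar g+\bar R\rangle_f=\tilde O_p\big((p\,n\delta)^{1/2}\big)=o_p(\sqrt n).$$
With (6.2), (6.5) and (6.6) we obtain
$$\|S\|_f^2=\theta\sum_i|\Delta_i|+\|\bar g\|_f^2+\tau+o_p(\Lambda).\tag{6.7}$$

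**Step 5: replacing $dF$ by $d\hat F_{0n}$.** Let $\ell=(\delta/n)^{1/2}$ in case I and $\ell=\delta p^{-1/4}$ in case II. Then $\delta^2\le\ell\le\delta$. We claim that
$$\int\|S(\cdot+\ell z)-S\|^2\,d\Phi(z)=\tilde O_p(n\ell).\tag{6.8}$$
The range $|z|>\log n$ is negligible. We check the three parts of $S$.

- For $M$, apply Lemma 5.1 (i) with $w=1$ and $\beta=\ell$ to the pairs $(r_i-\ell z,r_i)$ and $(r_i^0-\ell z,r_i^0)$.
- For $\mathcal RF_a$, use (6.3), $\|\bar g'\|\lesssim p$, $p\ell\le1$ and $p\le n\ell$.
- For $\mathcal R\rho_a$, the triangle inequality and Plancherel's identity bound the squared increment by a constant times
$$n^2(1+z^2)\int|\psi_n-\psi|^2\min\{\ell^2,t^{-2}\}\,dt=(1+z^2)\,O_p(n\ell).$$

This proves (6.8).

Let $H$ be $S(\cdot+t)$ or $S(\cdot+t)-S$. Then $H$ varies by at most $2L_n$ on any interval of length $1/n$. Comparing $H(r_i^0)^2$ with the average of $H^2$ over $[r_i^0,r_i^0+1/n]$ gives
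$$\int H^2d\hat F_{0n}\le2L_n\|H\|^2+8L_n^2 .$$
Let $\hat f$ be the density of $\hat F_{0n}*N(0,\ell^2)$, so that $\int S^2\hat f=\iint S^2(y+\ell z)\,d\hat F_{0n}(y)\,d\Phi(z)$. Lemma 5.2, (6.8) and the Cauchy–Schwarz inequality give
$$\int S^2d\hat F_{0n}-\int S^2\hat f=\tilde O_p\big(n(\delta\ell)^{1/2}\big).\tag{6.9}$$

Next we bound $\hat f-f$. We have $r^0=\varepsilon+b^0-B\varepsilon$, where $B$ has bounded rank and $|B\varepsilon|\preceq1$. Fix $y$, and replace $b^0-B\varepsilon$ by a deterministic $\xi\in b^0+\operatorname{range}(B)$ with $|\xi|\le\sqrt p$. Then $\hat f(y)$ becomes an average of independent variables that are $O(1/\ell)$ and, by regularity, have variances $\preceq1/\ell$.

By Bernstein's inequality, this average deviates from its mean by $\preceq(n\ell)^{-1/2}$. A grid of polynomial size makes the bound uniform in $\xi$ and in $|y|\le n$. For $|y|>n$, both $\hat f$ and $f$ are $O(n^{-4})$ outside an exceptional event.

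The mean of the average is $n^{-1}\sum_iG_\ell'(y-\xi_i)$. We have $n^{-1}\sum_i|f(y-\xi_i)-f(y)|\lesssim\delta$. By Fourier inversion and Lemma 5.3 (i),
$$\sup|G_\ell'-f|=O(a^2+\ell^2)+O_p\big(n^{-1/2}(a+\ell)^{-1}\big),$$
where the last term is absent for the original sample. Combining these bounds with (6.9) and $\|S\|^2=\tilde O_p(n\delta)$, we find
$$\int S^2d\hat F_{0n}-\|S\|_f^2=\tilde O_p\Big(n(\delta\ell)^{1/2}+\frac{n\delta}{(n\ell)^{1/2}}+p+n\delta a^2+\frac{\sqrt n\,\delta}{a+\ell}\Big),\tag{6.10}$$
again without the last term for the original sample.

By A.3 and A.5, $p+n\delta a^2\lesssim n^{1/2-c/2}$. In case I, the first two terms of (6.10) equal $\sqrt n(p\delta)^{1/4}$. By (3.1), the last is at most
$$\sqrt n\,\delta/a\asymp p^{-1/6}(\sqrt n)^{2/3}\tau^{1/3}\le p^{-1/6}\Lambda .$$
In case II, these three terms are $O(n\delta p^{-1/8})$. So (6.10) is $o_p(\Lambda)$, and by (6.7),
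$$\int S^2d\hat F_{0n}=\theta\sum_i|\Delta_i|+\|\bar g\|_f^2+\tau+o_p(\Lambda).\tag{6.11}$$

**Step 6: conclusion.** By A.1, $\|y(f_a-f)\|+\|f_a'-f'\|\lesssim a^2$. With (6.1), this gives
$$\|\bar g\|_f^2=\int g_n^2\,dF+o(p^{3/2})+O\big(p\,\big||b|^2-|b^0|^2\big|\big),$$
and $p^{3/2}\le\sqrt n$. For the bootstrap the last term vanishes.

For the original sample, $b$ and $b^0$ both differ from $(I-J)(I-W)Pm$ by a vector of norm $O(|m^\perp|)$. Since $\kappa_n\asymp|m^\perp|^2/\delta$, assumption A.4 bounds the last term by a constant times
$$p|m^\perp|^2+p|m^\perp|\,|(I-W)Pm|=O(p\delta\kappa_n)+o\big((\kappa_n\sqrt n)^{1/2}\big)=o(\kappa_n+\sqrt n).$$
Thus (6.11) gives the first expansion of Theorem 2.1.

Now apply Lemma 5.4. For the original sample, $\gamma=Cm=(I-J)Wm^\perp$. It satisfies $|\gamma-m^\perp|\le o(1)|m^\perp|$, by A.4 and $Jm^\perp=0$. So the shift in the lemma is $\kappa_n(1+o(1))$. Also $\int g_n^2dF=O(p^2)=o(n\delta)$, so $\mu_n\asymp\sqrt{np}$. This proves Theorem 2.1.

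For the bootstrap, $\gamma=0$. Lemma 5.4 applies along every sequence of samples taken from the events fixed at the start of the proof. This gives the conditional convergence in Theorem 3.1. □

**Proof of Corollaries 3.2 and 4.1.** By Markov's inequality, the remainder in Theorem 3.1 is also negligible conditionally on $Y$, in probability. Hence
$$c^*_{1-\alpha}=\mu_n+\tau_n+s_nz_{1-\alpha}+o_p(\sqrt n+\tau_n).$$
By Theorem 2.1, the test rejects exactly when
$$N_n>z_{1-\alpha}+\frac{\tau_n-\kappa_n}{s_n}+o_p\Big(1+\frac{\tau_n+\kappa_n}{s_n}\Big).$$

Under $H_0$ we have $\kappa_n=0$. Passing to subsequences on which $\tau_n/s_n$ converges in $[0,\infty]$ gives the formula of Corollary 3.2. The two equivalences follow because, by (3.1),
$$\tau_n/s_n\asymp\min\big\{\sqrt p,\ (a_nn^{1/2}p^{-2/3})^{-3}\big\}.$$

If $\tau_n/s_n\to0$, the same argument applied to $\kappa_n/s_n$ gives Corollary 4.1 (i). If $a_n=O(\delta)$, then $\tau_n\asymp n\delta$, whereas $\kappa_n=o(n\delta)$ by A.4. This gives Corollary 4.1 (ii). □
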